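\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tr}{\mathsf{T}}
\newcommand{\order}[1]{\mathbf{O}(#1)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\renewcommand{\qedsymbol}{$\diamond$}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\title{A short proof of the loss expansion of self-reflective\\ model predictive control for non-degenerate filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Houska, Telen, Logist, and Van Impe: each decision of a certainty equivalent model predictive controller, fed by an extended Kalman filter, has the expected loss $\frac12\Tr(\Phi_k\Sigma_k)+\order{\gamma^3}$, where $\Phi_k$ and $\Sigma_k$ come from two Riccati recursions. The setting is theirs, namely a smooth, unconstrained, finite horizon problem with regular minimizers, whose noise and initial error are independent and of size $\order{\gamma}$. Two conditions that they leave unstated are made explicit: the control law is continuous, and the pseudo-inverses in the Kalman gains are $\order{\gamma^{-2}}$. The statement is false if either is omitted. The proof freezes the control input and expands the gap in the dynamic programming equation at one of its zeros. The same expansion supplies a term that is missing from their formula for the total loss.
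\end{abstract}

\section{Introduction}

A certainty equivalent model predictive controller (MPC) acts as if its state estimate were exact, and it is natural to ask what this costs. For linear systems with quadratic objective, the classical answer is found by completing squares~\cite{Astrom}; see~\cite{Duan} for a recent version for observer based controllers. For nonlinear systems with small noise and an extended Kalman filter (EKF), Houska, Telen, Logist, and Van Impe~\cite[Theorem~6.3]{HTLV} found a second order expansion of the expected loss. It is the basis of their self-reflective MPC scheme and of the real-time algorithm in~\cite{Feng}. In related work, Messerer et al.~\cite{Messerer} show that, with exact state measurements, certainty equivalence is suboptimal only to fourth order for smooth unconstrained problems, while Bozkurt et al.~\cite{Bozkurt} bound its suboptimality under partial observation. We know of no proof of the expansion other than the one in~\cite{HTLV}.

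The tools used below are established ones. The gap between the two sides of the dynamic programming equation is also known as the advantage function, and summing it along a trajectory gives the performance difference lemma~\cite{Kakade}. Completion of squares is extended to Markov systems in~\cite{Wang}, and gaps with respect to a controller that knows the future are used for linear systems in~\cite{Foster,Zhang}. The backward recursion is that of differential dynamic programming~\cite{Mayne}. The EKF is treated by the usual small noise linearization (see~\cite{Picard} for continuous time), together with Joseph's form of the variance update~\cite{Bucy} and an identity of Wedin~\cite{Wedin}.

\subsection{Contribution}

The proof in~\cite{HTLV} regards the loss as a function of the \emph{estimate}. It therefore computes a Hessian through the implicitly defined control law, and then conditions on the earlier, correlated estimates. This paper freezes the control input and expands in the \emph{true state} and the future disturbances. The function being expanded is then non-negative and vanishes at the expansion point, and its Hessian in the state is the matrix $\Phi_k$ that the Riccati recursion subtracts. Thus, Theorem~\ref{thm::main} follows from one Taylor formula and one unconditional expectation.

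Section~\ref{sec::prelim} states the setting, and Section~\ref{sec::example} shows the idea on an example. Sections~\ref{sec::mpc} and~\ref{sec::ekf} prove the two facts about Riccati recursions that both proofs need and that are only sketched in~\cite{HTLV}. No result of~\cite{HTLV} is used. Section~\ref{sec::loss} proves the theorem, and Section~\ref{sec::conclusions} concludes.

Read literally, \cite[Theorem~6.3]{HTLV} is false, so some qualification is unavoidable. We require that the control law is continuous (Assumption~\ref{ass::regular}) and that the Kalman gains are non-degenerate (Assumption~\ref{ass::filter}). Remark~\ref{rem::counter} gives a counterexample for the omission of either condition. For degenerate filters whose errors are $\order{\gamma}$, Corollary~\ref{cor::general} says exactly when the formula survives. Corollary~\ref{cor::total} corrects the formula for the total loss, under the assumptions of the theorem.

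\subsection{Notation}

The model, the horizon $N$, and the true initial state $x_0^*$ are fixed, while all distributions may depend on the noise level $\gamma>0$. A quantity is $\order{\gamma^j}$ if its norm is at most $c\gamma^j$ for all small $\gamma$ and all outcomes, with a constant $c$ that depends on neither. The pseudo-inverse of $M$ is $M^\dagger$, and superscripts such as $xu$ select blocks of a Hessian. The vector $w_{[k]}$ stacks $w_k,\ldots,w_{N-1}$. Unless stated otherwise, $k$ runs from $0$ to $N-1$.

\section{Preliminaries}
\label{sec::prelim}

We consider the system
\[
x_{k+1}=f(x_k,u_k)+w_k\,,\qquad \eta_k=h(x_k)+v_k
\]
with measurements $\eta_k$, stage cost $l(x,u)$, terminal cost $m(x)$, and an initial estimate $y_0$ of $x_0^*$.

\begin{assumption}
\label{ass::smooth}
The functions $f$, $h$, $l$, and $m$ are of class $C^3$.
\end{assumption}

\begin{assumption}
\label{ass::noise}
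The vector $y_0$ and all $w_k$ and $v_k$ are mutually independent. The $w_k$ and $v_k$ have mean zero and variances $W\succeq0$ and $V\succeq0$.
\end{assumption}

\begin{assumption}
\label{ass::bounded}
We have $\Vert w_k\Vert_2\le\gamma$, $\Vert v_k\Vert_2\le\gamma$, and $y_0=x_0^*+\order{\gamma}$.
\end{assumption}

\noindent
The independence of $y_0$ is the usual convention of Kalman filtering. The bound on $y_0$ is implicit in~\cite[Lemma~5.1 and Theorem~6.3]{HTLV}, where the linearization points are within $\order{\gamma}$ of both the true states and the estimates.

\section{Motivating Example}
\label{sec::example}

Consider one step of the scalar problem
\begin{equation}
\label{eq::example}
f(x,u)=x+u\,,\qquad l(x,u)=\tfrac12u^2\,,\qquad m(x)=\tfrac12x^2\,.
\end{equation}
The cost is $G(x,u,w)=\frac12u^2+\frac12(x+u+w)^2$, its minimum over $u$ is $J(x,w)=\frac14(x+w)^2$, and the certainty equivalent input is $\mu(y)=-y/2$. With $e=y-x$ we find
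\begin{align}
\label{eq::exGap}
G(x,\mu(y),w)-J(x,w)&=\tfrac14(e-w)^2\,,\\
\label{eq::exLoss}
G(x,\mu(y),w)-G(x,\mu(x),w)&=\tfrac14e^2-\tfrac12ew\,.
\end{align}
The loss that we want to expand is~\eqref{eq::exLoss}. For $w\neq0$ it is not stationary at $e=0$, although the proof in~\cite{HTLV} takes it to be. The gap~\eqref{eq::exGap} is better behaved: it is non-negative and vanishes for $x=y$ and $w=0$. These two properties persist for nonlinear systems, and the loss is always a difference of two gaps.

\section{Model Predictive Control}
\label{sec::mpc}

Starting from $J_N=m$, dynamic programming defines
\begin{equation}
\label{eq::dp}
\begin{aligned}
G_k(x,u,w_{[k]})&=l(x,u)+J_{k+1}(f(x,u)+w_k,w_{[k+1]})\,,\\
J_k(x,w_{[k]})&=\min_u\,G_k(x,u,w_{[k]})\,.
\end{aligned}
\end{equation}
The MPC law is $\mu_k(x)=\mathrm{argmin}_u\,G_k(x,u,0)$. It generates the nominal trajectory $\bar x_0=x_0^*$, $\bar u_k=\mu_k(\bar x_k)$, $\bar x_{k+1}=f(\bar x_k,\bar u_k)$.

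\begin{assumption}
\label{ass::regular}
Each $J_k$ is of class $C^3$ near $(\bar x_k,0)$. For $x$ near $\bar x_k$ the minimizer $\mu_k(x)$ is unique and continuous in $x$, and $\nabla^2_{uu}G_k(\bar x_k,\bar u_k,0)\succ0$.
\end{assumption}

\noindent
This is a local version of~\cite[Assumption~4]{HTLV}. Continuity is tacit there, as $\mu_k$ is identified with the solution of $\nabla_uG_k=0$ that the implicit function theorem provides. By that theorem, $\mu_k$ is of class $C^1$ near $\bar x_k$.

The \emph{gap} is the function
\[
D_k(x,u,w_{[k]})=G_k(x,u,w_{[k]})-J_k(x,w_{[k]})\;\ge\;0\,.
\]
It is of class $C^3$ near $(\bar x_k,\bar u_k,0)$, and $H_k$ denotes its Hessian at this point. Since every zero of a non-negative function is a minimizer, we have
\begin{equation}
\label{eq::zero}
D_k(x,\mu_k(x),0)=0\qquad\text{and}\qquad(\nabla D_k)(x,\mu_k(x),0)=0
\end{equation}
for all $x$ near $\bar x_k$, where the gradient is taken in all three arguments.

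Now let linearization points $(x_k,u_k)$ and $x_N$ be given, and evaluate $A_k=\partial f/\partial x$, $B_k=\partial f/\partial u$, and $C_k=\partial h/\partial x$ there. The backward Riccati recursion starts from $p_N=\nabla m(x_N)$, $P_N=\nabla^2m(x_N)$ and reads
\begin{equation}
\label{eq::backward}
\begin{gathered}
\begin{bmatrix}G_k^{xx}&G_k^{xu}\\ G_k^{ux}&G_k^{uu}\end{bmatrix}
=\nabla^2\big(l+p_{k+1}^\tr f\big)(x_k,u_k)+[A_k\;B_k]^\tr P_{k+1}[A_k\;B_k]\,,\\
\Phi_k=G_k^{xu}(G_k^{uu})^{-1}G_k^{ux}\,,\\
p_k=\nabla_xl(x_k,u_k)+A_k^\tr p_{k+1}\,,\qquad P_k=G_k^{xx}-\Phi_k\,.
\end{gathered}
\end{equation}

\begin{lemma}
\label{lem::backward}
Let Assumptions~\ref{ass::smooth} and~\ref{ass::regular} hold. If the linearization points are within $\order{\gamma}$ of the nominal trajectory, then $\Phi_k=H_k^{xx}+\order{\gamma}$.
\end{lemma}

\begin{proof}
First let the points be the nominal ones. Suppose that $p_{k+1}$ and $P_{k+1}$ are the gradient and Hessian of $J_{k+1}(\cdot,0)$ at $\bar x_{k+1}$, as is the case for $k+1=N$. By the chain rule, $p_k=\nabla_xG_k$, and the block matrix in~\eqref{eq::backward} is the Hessian of $G_k$ in $(x,u)$. As $J_k$ does not depend on $u$, differentiating the second identity in~\eqref{eq::zero} gives
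\[
H_k^{xx}+G_k^{xu}\mu_k'(\bar x_k)=0\qquad\text{and}\qquad G_k^{ux}+G_k^{uu}\mu_k'(\bar x_k)=0\,,
\]
whence $H_k^{xx}=\Phi_k$. Thus $J_k=G_k-D_k$ has the gradient $p_k$ and the Hessian $G_k^{xx}-\Phi_k=P_k$ in $x$, which closes the induction. Since all nominal $G_k^{uu}$ are invertible, $\Phi_k$ is a $C^1$ function of the linearization points near the nominal ones. The general case follows.
\end{proof}

\section{State Estimation}
\label{sec::ekf}

The forward Riccati recursion at the points $(x_k,u_k)$ is
\begin{equation}
\label{eq::forward}
\begin{gathered}
S_k=C_k\Sigma_kC_k^\tr+V\,,\qquad K_k=\Sigma_kC_k^\tr S_k^\dagger\,,\\
\Sigma_{k+1}=A_k(I-K_kC_k)\Sigma_kA_k^\tr+W\,.
\end{gathered}
\end{equation}
From $S_k^\dagger S_kS_k^\dagger=S_k^\dagger$ we get $K_kS_kK_k^\tr=\Sigma_kC_k^\tr K_k^\tr$, and hence Joseph's form
\begin{equation}
\label{eq::joseph}
\Sigma_{k+1}=A_k\big[(I-K_kC_k)\Sigma_k(I-K_kC_k)^\tr+K_kVK_k^\tr\big]A_k^\tr+W\,.
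\end{equation}
The true states $\xi_k$, with $\xi_0=x_0^*$, and the EKF estimates $y_k$ evolve by
\begin{equation}
\label{eq::loop}
\begin{aligned}
\xi_{k+1}&=f(\xi_k,\mu_k(y_k))+w_k\,,\qquad \eta_k=h(\xi_k)+v_k\,,\\
y_{k+1}&=f\big(y_k+\hat K_k(\eta_k-h(y_k)),\,\mu_k(y_k)\big)\,.
\end{aligned}
\end{equation}
Hats mark the filter's own copy of~\eqref{eq::forward}. It is evaluated at $(\hat x_k,\mu_k(y_k))$, where $\hat x_k$ is a measurable function of $y_0,\eta_0,\ldots,\eta_k$ within $\order{\gamma}$ of $y_k$ or of $\xi_k$; the usual choice is $\hat x_k=y_k$. We write $e_k=y_k-\xi_k$, and both copies start from a given matrix $\Sigma_0=\hat\Sigma_0\succeq0$ with $\Sigma_0=\E\{e_0e_0^\tr\}+\order{\gamma^3}$.

As in~\cite{HTLV}, the matrices $\Phi_k$ and $\Sigma_k$ may be computed at any points with
\begin{equation}
\label{eq::points}
(x_k,u_k)=(y_k,\mu_k(y_k))+\order{\gamma}\,,\qquad x_N=y_N+\order{\gamma}\,.
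\end{equation}
If these points are random, we fix any one realization of them, while $\E$ still averages over all outcomes of~\eqref{eq::loop}. Matrices without hats are thus deterministic, and no constant below depends on the chosen realization.

\begin{assumption}
\label{ass::filter}
The matrices $S_k^\dagger$ and $\hat S_k^\dagger$ are $\order{\gamma^{-2}}$.
\end{assumption}

\noindent
Singular $V$, $S_k$, and $\hat S_k$ are allowed. Since~\eqref{eq::joseph} implies $S_k,\hat S_k\succeq V$, the assumption holds automatically if $V\succeq c\gamma^2I$ for a constant $c>0$. This is the case when $v_k$ is $\gamma$ times a fixed random vector with positive definite variance.

\begin{lemma}
\label{lem::forward}
Let Assumptions~\ref{ass::smooth}--\ref{ass::filter} and~\eqref{eq::points} hold. Then, for $0\le k\le N$,
\begin{gather}
\label{eq::tube}
\xi_k=\bar x_k+\order{\gamma}\,,\qquad y_k=\bar x_k+\order{\gamma}\,,\\
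\label{eq::moments}
\E\{e_ke_k^\tr\}=\Sigma_k+\order{\gamma^3}\,,\qquad \hat\Sigma_k=\Sigma_k+\order{\gamma^3}\,.
\end{gather}
\end{lemma}

\begin{proof}
The claims hold for $k=0$. Assume them for some $k<N$, and drop this index. Then $e=\order{\gamma}$ and $\Sigma=\order{\gamma^2}$, and both linearization points are $(\bar x,\bar u)+\order{\gamma}$. Hence $A$ and $C$ are bounded, $\hat A-A$ and $\hat C-C$ are $\order{\gamma}$, and $Z=\hat S-S$ is $\order{\gamma^3}$. For symmetric matrices, Wedin's identity, which is checked by multiplying out, reads
\[
\hat S^\dagger-S^\dagger=-\hat S^\dagger ZS^\dagger+(\hat S^\dagger)^2Z(I-SS^\dagger)+(I-\hat S^\dagger\hat S)Z(S^\dagger)^2\,.
\]
By Assumption~\ref{ass::filter}, this is $\order{\gamma^{-1}}$. Therefore $K=\order{1}$ and $\hat K=K+\order{\gamma}$, and~\eqref{eq::forward} gives $\hat\Sigma_{k+1}=\Sigma_{k+1}+\order{\gamma^3}$.

Inserting $\eta-h(y)=v-Ce+\order{\gamma^2}$ into~\eqref{eq::loop} yields~\eqref{eq::tube} for $k+1$, as well as
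\[
e_{k+1}=A(I-KC)e+AKv-w+\order{\gamma^2}\,.
\]
The vectors $e$, $v$, and $w$ are independent and $\order{\gamma}$, and the last two have mean zero. Thus $\E\{e_{k+1}e_{k+1}^\tr\}$ equals the right-hand side of~\eqref{eq::joseph} up to $\order{\gamma^3}$.
\end{proof}

\section{Expected Loss of Optimality}
\label{sec::loss}

The loss of the $k$-th decision is defined in~\cite[(6.5)]{HTLV} as
\[
\Delta_k^*=G_k(\xi_k,\mu_k(y_k),w_{[k]})-G_k(\xi_k,\mu_k(\xi_k),w_{[k]})\,.
\]

\begin{theorem}
\label{thm::main}
Let Assumptions~\ref{ass::smooth}--\ref{ass::filter} hold, and let $\Phi_k$ and $\Sigma_k$ be computed from~\eqref{eq::backward} and~\eqref{eq::forward} at any points that satisfy~\eqref{eq::points}. Then
\begin{equation}
\label{eq::main}
\E\{\Delta_k^*\}=\tfrac12\Tr(\Phi_k\Sigma_k)+\order{\gamma^3}\qquad\text{for }k=0,\ldots,N-1\,.
\end{equation}
\end{theorem}

\begin{proof}
Freeze the input $\mu_k(y_k)$ and expand $D_k(\cdot,\mu_k(y_k),\cdot)$ at $(y_k,0)$. Its value and gradient vanish there by~\eqref{eq::zero}. By~\eqref{eq::tube}, the increment $(-e_k,w_{[k]})$ is $\order{\gamma}$, and the Hessian of $D_k$ at the expansion point is $H_k+\order{\gamma}$. Taylor's formula gives
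\begin{equation}
\label{eq::taylor}
\begin{aligned}
D_k(\xi_k,\mu_k(y_k),w_{[k]})={}&\tfrac12e_k^\tr H_k^{xx}e_k-e_k^\tr H_k^{xw}w_{[k]}\\
&+\tfrac12w_{[k]}^\tr H_k^{ww}w_{[k]}+\order{\gamma^3}\,.
\end{aligned}
\end{equation}
The same formula holds with $\xi_k$ in place of $y_k$ and $0$ in place of $e_k$. In the difference of the two formulas $J_k(\xi_k,w_{[k]})$ cancels, so that
\[
\Delta_k^*=\tfrac12e_k^\tr H_k^{xx}e_k-e_k^\tr H_k^{xw}w_{[k]}+\order{\gamma^3}\,.
\]
The matrix $H_k$ is constant, and $w_{[k]}$ has mean zero and is independent of $e_k$. Hence
\begin{equation}
\label{eq::mean}
\E\{\Delta_k^*\}=\tfrac12\Tr\big(H_k^{xx}\,\E\{e_ke_k^\tr\}\big)+\order{\gamma^3}\,.
\end{equation}
Lemma~\ref{lem::backward} applies by~\eqref{eq::points} and~\eqref{eq::tube}, and with~\eqref{eq::moments} it turns~\eqref{eq::mean} into~\eqref{eq::main}.
\end{proof}

\begin{Remark}
\label{rem::counter}
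Neither of the two conditions that are not stated in~\cite{HTLV} can be omitted. Both of the following scalar examples satisfy all other assumptions. They use $x_0^*=0$, $w_k=v_k=0$, $y_0=\pm\gamma$ with equal probability, $\Sigma_0=\gamma^2$, and linearization at $(y_k,\mu_k(y_k))$.
\begin{enumerate}
\item \emph{Degenerate filter.} Take~\eqref{eq::example} with $N=2$ and $h(x)=x^2$. Then $S_0=4\gamma^4$ and $\hat K_0=1/(2y_0)$, so that $\Sigma_1=0$ but $e_1=y_0/2$. By~\eqref{eq::exLoss}, $\E\{\Delta_1^*\}=\gamma^2/16$, whereas $\frac12\Phi_1\Sigma_1=0$.
\item \emph{Discontinuous control law.} Take $N=1$, $f=h=m=0$, and $l(x,u)=(x^2+u^2)(1-xu)^2$. Then $J_0=0$. For every $x$ the minimizer is unique and has $\nabla_{uu}^2l>0$, but $\mu_0(0)=0$ and $\mu_0(x)=1/x$ for $x\neq0$. Here $\E\{\Delta_0^*\}=\gamma^{-2}$, whereas $\frac12\Phi_0\Sigma_0=\gamma^{-2}+\gamma^2$.\hfill$\diamond$
\end{enumerate}
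\end{Remark}

\noindent
The next corollary dispenses with Assumption~\ref{ass::filter}. It also applies to moving horizon estimators whose errors are $\order{\gamma}$.

\begin{corollary}
\label{cor::general}
Let Assumptions~\ref{ass::smooth}--\ref{ass::regular} and~\eqref{eq::points} hold, where the estimates $y_k$ are any measurable functions of $y_0,\eta_0,\ldots,\eta_k$ with $e_k=\order{\gamma}$ for $0\le k\le N$. Then
\[
\E\{\Delta_k^*\}=\tfrac12\Tr\big(\Phi_k\,\E\{e_ke_k^\tr\}\big)+\order{\gamma^3}\,.
\]
In particular, \eqref{eq::main} holds if and only if $\Tr\big(\Phi_k(\E\{e_ke_k^\tr\}-\Sigma_k)\big)=\order{\gamma^3}$ for all $k$.
\end{corollary}

\begin{proof}
Since $\xi_{k+1}=f(\xi_k,\mu_k(\xi_k+e_k))+w_k$, induction gives~\eqref{eq::tube}. Moreover, $e_k$ is independent of $w_{[k]}$. Nothing else about the estimator was used to derive~\eqref{eq::taylor} and~\eqref{eq::mean} or to apply Lemma~\ref{lem::backward}.
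\end{proof}

\noindent
Finally, let $J_{\mathrm{cl}}=\sum_kl(\xi_k,\mu_k(y_k))+m(\xi_N)$ be the closed-loop cost. It can be compared with the cost $J_{\mathrm{sf}}$ of the same control law under exact state feedback, or with the cost $J^*=J_0(x_0^*,w_{[0]})$ of a controller that also knows the future.

\begin{corollary}
\label{cor::total}
Under the conditions of Theorem~\ref{thm::main}, we have
\begin{align*}
\E\{J_{\mathrm{cl}}-J^*\}&=\tfrac12\sum_{k=0}^{N-1}\Tr(\Phi_k\Sigma_k)+\rho+\order{\gamma^3}\,,\\
\E\{J_{\mathrm{cl}}-J_{\mathrm{sf}}\}&=\tfrac12\sum_{k=0}^{N-1}\Tr(\Phi_k\Sigma_k)+\order{\gamma^3}\,,
\end{align*}
where $\rho=\frac12\sum_k\E\{w_{[k]}^\tr H_k^{ww}w_{[k]}\}$ does not depend on the estimator.
\end{corollary}

\begin{proof}
By~\eqref{eq::dp}, the left-hand side of~\eqref{eq::taylor} equals
\[
l(\xi_k,\mu_k(y_k))+J_{k+1}(\xi_{k+1},w_{[k+1]})-J_k(\xi_k,w_{[k]})\,.
\]
These terms sum to $J_{\mathrm{cl}}-J^*$, and taking expectations as above gives the first formula. The loop with exact state feedback also satisfies~\eqref{eq::tube}, by induction, and has $e_k=0$. Hence $\E\{J_{\mathrm{sf}}-J^*\}=\rho+\order{\gamma^3}$, and subtraction gives the second formula.
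\end{proof}

\begin{Remark}
In~\cite[Corollary~6.4]{HTLV} the first formula appears without $\rho$. This term is the price of not knowing the future disturbances, and it can be of order $\gamma^2$: in Section~\ref{sec::example}, equation~\eqref{eq::exGap} gives $\rho=W/4$. The sum that self-reflective MPC penalizes is thus, to second order, the loss relative to exact state feedback.\hfill$\diamond$
\end{Remark}

\section{Conclusions}
\label{sec::conclusions}

For smooth and regular problems with small bounded noise, a continuous control law, and a non-degenerate filter, the loss expansion of~\cite{HTLV} has been derived from the single Taylor formula~\eqref{eq::taylor}. Its first term gives the trace formula, its second term has mean zero, and its third term completes the expansion of the total loss.

\end{document}
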